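# Long-Horizon Global Optimality in Decentralized Multi-Agent Reinforcement Learning with Deep ReLU Dynamics: An Eight-Layer Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Global convergence theorems for deep neural actor-critic methods in decentralized multi-agent reinforcement learning (MARL) contain a residual that is small only if the advantage function is nearly additive across agents. We ask when the true team optimum of a typical deep nonlinear system can be learned. In our model, $N$ agents steer a high-dimensional state for $H$ steps through unknown random ReLU networks with $D$ layers per step, so the return is a network of depth $DH$. For $D\le 8$, a decentralized actor-critic method comes within $\mathcal O(1/T+1/H)$ of the average reward of the best centralized policy as $N\to\infty$. It uses $2T$ consensus rounds and $N^2\,\mathrm{poly}(T,H)$ episodes, and the order $N^2$ is optimal. Depth accumulated over time therefore creates no barrier. Depth within one step does, and eight is the exact limit. For every $D\ge9$, if the state has weak memory, every algorithm retains a constant gap after $N^{2+c}$ episodes, for any $c<1/5$. Strong enough memory restores global optimality at every depth.

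## 1 Introduction

**1) Background and Motivations:** In decentralized MARL, agents with private rewards exchange messages with their neighbors in order to maximize the average of those rewards. Zhang et al. (2025) studied this problem with deep neural actors and critics. They state an $\mathcal O(1/T)$ global convergence rate and an $\mathcal O(N^2/\epsilon^3)$ sample complexity, and they conclude that depth helps while width matters little. Two issues remain.

1. *The residual.* Their bound contains $\sqrt{\epsilon_{\rm bias}}$, the error of fitting the advantage by a linear function of the score. For independent policies, such a function is a sum of single-agent terms. The difficulty of coordination is thus left inside the residual.
2. *The role of depth.* Their bound decreases with depth because the critic's projection radius is proportional to $D^{-6}$. This does not tell us whether a deeper value function is easier or harder to maximize. The question is especially pressing in control, where nonlinear transitions compose over time.

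There is no efficient worst-case answer, because one ReLU unit can hide all reward on an exponentially small set of joint actions. We therefore consider typical networks.

> **(Q)**: When the system is a typical deep ReLU network, at which depths and horizons can decentralized agents learn the true team optimum from order $N^2$ episodes?

**2) Technical Challenges:**

1. The return is nonconcave, and its depth grows with the horizon. We have no gradient domination inequality for it.
2. Actions at different times interact through the state. An optimality proof must bound every action sequence at once.
3. A direct perturbation analysis lets gradient errors grow exponentially with the number of iterations.

**3) Our Contributions:**

- We prove global optimality in long-run average reward for $D\le8$ and every memory strength, and for every $D$ once the memory is strong enough (Theorem 5.7). We assume no additivity, locality or exchangeability of agents, and no maximization oracle.
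- We show that control over $H$ steps is governed by one scalar kernel. An exact identity shows that feedback through the state improves the curvature condition on this kernel that decides tractability (Remark 1).
- We locate the depth threshold exactly. From nine layers on, weak memory forces a constant gap. Without memory, the attainable fraction of the optimum is $\mathcal O(1/\sqrt{\log D})$ (Theorem 5.9).

## 2 Related Work

**1) Actor-Critic and MARL Algorithms:** Zhang et al. (2018) and Hairi et al. (2022) prove stationarity for decentralized methods with linear critics. Global bounds up to approximation errors appear in Chen et al. (2022) and, with neural critics, in Gaur et al. (2024) and Zhang et al. (2025). The recent localized method of arXiv:2612.33575 also has an error floor. Guarantees relative to the true team optimum use additional structure, such as exchangeability (Gu et al., 2020), spatial decay (Alfano and Rebeschini, 2021), or additive features or a greedy oracle (Tkachuk et al., 2023). Appendix A compares the settings.

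**2) Optimization of Random Functions:** Our analysis draws on spherical spin glasses. Chen and Sen (2017) and Jagannath and Tobasco (2017) computed their maxima. Optimization by orthogonal increments is due to Subag (2021), with message passing versions by Montanari (2019) and El Alaoui et al. (2021). The value $\mathsf{ALG}$ and the concavity criterion below come from Chen and Sen (2017) and Sellke (2021). Huang and Sellke (2021, 2023) prove hardness for Lipschitz algorithms and treat several species. Bates and Sohn (2025) compare balanced multi-species models with single-species ones. Winer and Hanin (2025) study random networks as functions of their input by the replica method.

These works take the random function as given. We treat learning to control a dynamical system from noisy rewards, and determine how depth and memory affect it.

## 3 Problem Formulation and Preliminaries

### 3.1 Problem Formulation

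**1) System Model:** The agents $i\in[N]$ are the nodes of a connected graph. Each episode starts at a fixed unit vector $s_0\in\mathbb R^m$. At step $h\in[H]$, agent $i$ chooses $a_h^i\in\mathbb R$. Put $\hat a_h=a_h/\|a_h\|$, with any fixed unit vector used when $a_h=0$. The next state is $s_h=x^{(D)}$, where
$$
x^{(0)}=\big(\sqrt\alpha\,s_{h-1},\ \sqrt{1-\alpha}\,\hat a_h\big),\qquad
x^{(l)}=m^{-1/2}\,\mathrm{ReLU}\big(W_h^{(l)}x^{(l-1)}\big)\in\mathbb R^m .
$$
We call $\alpha\in[0,1)$ the *memory*. The mean team reward is $\bar r_h=\langle b_h,s_h\rangle/\sqrt N$.

The entries of the $W_h^{(l)}$ are independent $\mathcal N(0,2)$ variables, and those of the $b_h$ are independent $\mathcal N(0,1)$ variables. These are the weight distributions used by Zhang et al. (2025). The weights are drawn once and stay fixed across episodes. The agents know $D$, $\alpha$ and $H$, but none of the weights.

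**2) Problem Statement:** For an action sequence $a=(a_1,\dots,a_H)$, let
$$
J(a)=\frac1H\sum_{h=1}^H\bar r_h,\qquad J^*=\max_aJ(a).
$$
Transitions are deterministic. Hence $J^*$ is also the value of the best centralized, history-dependent policy that knows every weight.

### 3.2 Preliminaries

**1) Kernels:** The kernel of one ReLU layer (Cho and Saul, 2009) is
$$
\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad 
\kappa'(\cos\theta)=1-\frac\theta\pi,\qquad \kappa''(y)=\frac1{\pi\sqrt{1-y^2}} .
$$
Let $k=\kappa^{\circ D}$. It is convex and nondecreasing on $[-1,1]$, has nonnegative Taylor coefficients, and satisfies $k(1)=k'(1)=1$. For two action sequences with overlaps $q_h=\langle\hat a_h,\hat a_h'\rangle$, define
$$
\rho_0=1,\qquad \rho_h=k\big(\alpha\rho_{h-1}+(1-\alpha)q_h\big),\qquad \Xi(q_1,\dots,q_H)=\sum_{h=1}^H\rho_h .
$$
The *stationary kernel* $\xi(q)$ is the fixed point of the contraction $\rho\mapsto k(\alpha\rho+(1-\alpha)q)$. In particular, $\xi=k$ when $\alpha=0$. Iterating from $\rho=0$ shows that $\xi$ has nonnegative Taylor coefficients. With $y=\alpha\xi(q)+(1-\alpha)q$, we have
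$$
q=\frac{y-\alpha k(y)}{1-\alpha},\qquad 
\xi'(q)=\frac{(1-\alpha)k'(y)}{1-\alpha k'(y)},\qquad 
\xi''(q)=\frac{(1-\alpha)^2k''(y)}{(1-\alpha k'(y))^3}. \tag{1}
$$
Thus $\xi'(0)>0$, $\xi'(1)=1$, and $\xi''(q)\asymp(1-q)^{-1/2}$ on $[0,1)$.

**2) Two Values:** The function $\xi'(q)-q\xi''(q)$ decreases from a positive value to $-\infty$. Let $q_*\in(0,1)$ be its zero, and put
$$
Y(q)=\int_0^q\xi''(\max\{r,q_*\})\,dr,\qquad \mathsf{ALG}(\xi)=\int_0^1\sqrt{Y'(q)}\,dq .
$$
Convexity of $\xi'$ gives $Y\le\xi'$, with equality on $[q_*,1]$. For a positive function $\omega$ on $[0,1]$, let
$$
\mathcal P(\omega)=\frac12\Big[\xi'(0)\omega(0)+\int_0^1\Big(\xi''\omega+\frac1\omega\Big)\Big].
$$
Let $\mathsf{OPT}(\xi)$ be the infimum of $\mathcal P$ over concave nonincreasing $\omega$. Taking $\omega=1$ gives $\mathsf{OPT}(\xi)\le1$.

## 4 The Annealed Actor-Critic Method for Decentralized MARL

**1) Algorithm Overview:** Each agent has a Gaussian policy with one mean per step. Exploration shrinks to zero while the joint mean moves from the origin to the unit sphere. Set
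$$
\sigma_t=1-t/T,\qquad \tau_t=1-\sigma_t^2,\qquad \Delta_t=\tau_{t+1}-\tau_t .
$$
Let $\beta_h(q)=\partial_h\Xi(q,\dots,q)$. For $0\le t<T$, define a deterministic schedule by $G_{0,h}=0$ and
$$
G_{t,h}^2=\Big(1-\frac1T\Big)(1-\alpha^{H-h+1})\big(Y(\tau_t)-Y(\tau_{t-1})\big)\quad(t\ge1),
$$
$$
B_{t,h}=\beta_h(\tau_t)-\sum_{j<t}G_{j,h}^2,\qquad \eta_{t,h}=G_{t,h}^2/B_{t,h}.
$$

> **Algorithm 1.** Start from $\mu_{0,h}=0\in\mathbb R^N$. For $t=0,\dots,T-1$:
>
> 1. **Sampling.** Run $M$ episodes. In episode $\ell$, agent $i$ plays $a_h^i=\mu_{t,h}^i+\sigma_tz_{h,\ell}^i/\sqrt N$, with independent $z^i_{h,\ell}\sim\mathcal N(0,1)$.
> 2. **Critic.** Average the local rewards-to-go to obtain $R_{h,\ell}=\frac1N\sum_i\sum_{j\ge h}r_{j,\ell}^i$. Agent $i$ sets $d_{t,h}^i=\frac{\sqrt N}{\sigma_tM}\sum_\ell R_{h,\ell}z_{h,\ell}^i$.
> 3. **Actor.** For each $h$, draw $\zeta_{t,h}\sim\mathcal N(0,I/N)$. Let $P_{t,h}$ project onto $\{e_{1,h},\dots,e_{t,h}\}^\perp$. With $0/0=0$, set
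> $$v_{t,h}=\sqrt{\eta_{t,h}}\,\frac{P_{t,h}d_{t,h}}{\|P_{t,h}d_{t,h}\|}+\sqrt{1-\eta_{t,h}}\,P_{t,h}\zeta_{t,h},$$
> $$e_{t+1,h}=v_{t,h}/\|v_{t,h}\|,\qquad \mu_{t+1,h}=\mu_{t,h}+\sqrt{\Delta_t}\,e_{t+1,h}.$$
>
> **Output.** Agent $i$ plays $\mu_{T,h}^i$ at step $h$.

**2) The Critic Component:** The function $\langle d_{t,h},a_h-\mu_{t,h}\rangle$ estimates the compatible critic of Sutton et al. (1999). We never require it to approximate the advantage well. The deep networks belong to the environment, and the agents do not fit them.

**3) The Actor Component:** The increments are orthogonal, so $\|\mu_{t,h}\|^2=\tau_t$. Agent $i$ stores only the $i$-th coordinates. The update needs the Gram matrix of $d_{t,h}$, $\zeta_{t,h}$ and the earlier directions. Its entries are sums over agents, so a second consensus round supplies it.

## 5 Theoretical Convergence Analysis

**Assumption 5.1 (Consensus and Rewards).** A consensus round returns exact network averages, for example by two passes over a spanning tree. Given the weights, the past and the current action, $\frac1N\sum_ir_h^i$ has mean $\bar r_h$ and variance at most one.

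**Assumption 5.2 (Width).** $m\ge N^8$.

Call the transition weights *regular* if every matrix has operator norm at most $5\sqrt m$ and
$$
|\langle s_h(a),s_h(a')\rangle-\rho_h|\le N^{-3.4}\qquad\text{for all }h,a,a'.
$$

**Lemma 5.3.** The transition weights are regular with probability $1-o(1)$.

From now on we fix regular transition weights. Expectations are over the $b_h$, the samples and the algorithm. The notation $o(1)$ refers to $N\to\infty$ with $D,\alpha,H,T$ fixed, uniformly over regular weights. Unless stated otherwise, constants $K$ depend only on $D$ and $\alpha$.

**Lemma 5.4 (Upper Bound for All Policies).** For every $D$, $\alpha$ and $H$, we have $\mathbb EJ^*\le\mathsf{OPT}(\xi)+o(1)$.

**Lemma 5.5.** We have $\mathsf{ALG}(\xi)\le\mathsf{OPT}(\xi)$, with equality if and only if $(\xi'')^{-1/2}$ is concave on $[q_*,1)$.

**Lemma 5.6 (Depth and Memory).** This concavity holds for $D\le8$ and every $\alpha$. For each $D$ it holds for all $\alpha\ge\alpha_D^+$, where $\alpha_D^+<1$. It fails for $D\ge9$ and $\alpha=0$.

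The lemmas are proved in Appendices B and C, and the theorems in Appendices D and E.

**Theorem 5.7 (Global Optimality).** Run Algorithm 1 with $M=H^3T^{14}N^2$. For every $D$, $\alpha$ and $H$,
$$
\mathbb EJ(\mu_T)\ge\mathsf{ALG}(\xi)-\frac KT-\frac{\alpha}{(1-\alpha)H}-o(1).
$$
Consequently, if $D\le8$ or $\alpha\ge\alpha_D^+$, then
$$
\mathbb E\big[J^*-J(\mu_T)\big]\le\frac KT+\frac{\alpha}{(1-\alpha)H}+o(1).
$$

**Corollary 5.8 (Sample and Communication Complexity).** In these cases, for $H\ge1/\epsilon$ and large $N$, a gap of $\mathcal O(\epsilon)$ is reached with $\mathcal O(N^2H^3\epsilon^{-15})$ episodes and $\mathcal O(1/\epsilon)$ consensus rounds, in polynomial time.

**Theorem 5.9 (Limits).** Suppose all agents receive $\bar r_h$ plus the same independent $\mathcal N(0,1)$ noise. Consider any algorithm that uses $n$ episodes, and let $\hat J$ be the value of its output. The algorithm may be centralized, computationally unbounded, and given all transition weights.

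1. For every $D$, $\alpha$ and $H$, we have $\mathbb E\hat J\le(1+o(1))\sqrt n/N$.
2. For each $D\ge9$ there are $\alpha_D^->0$ and $\epsilon_D>0$ such that, for every $H$, every $\alpha\le\alpha_D^-$ and every fixed $c<1/5$,
$$n\le N^{2+c}\quad\Longrightarrow\quad\mathbb E[J^*-\hat J]\ge\epsilon_D-o(1).$$
3. For $\alpha=0$, $D\ge9$ and the same $n$, we have $\mathbb E\hat J/\mathbb EJ^*\le C/\sqrt{\log D}+o(1)$, where $C$ is an absolute constant.

**Remark 1 (Depth over time and depth within a step).** Let $\mathsf Sf=f'''/f'-\frac32(f''/f')^2$ be the Schwarzian derivative. The criterion of Lemma 5.5 reads $\mathsf S(\xi')\ge0$. Appendix C shows that
$$
\mathsf S(\xi')(q)\Big(\frac{dq}{dy}\Big)^2=\mathsf S(k')(y)+\frac{\alpha k'''(y)}{1-\alpha k'(y)}+\frac32\Big(\frac{\alpha k''(y)}{1-\alpha k'(y)}\Big)^2. \tag{2}
$$
Both memory terms are nonnegative for $q\ge0$. Nine layers without a new action can destroy tractability. Arbitrarily many layers do not, as long as the agents act again after every block of $D\le8$.

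**Remark 2 (Planning is essential).** A policy that maximizes each immediate reward exactly earns at most $\sqrt{1-\alpha}+o(1)$, by (3) below. At $q=0$, as $\alpha\to1$, equation (1) gives $(1-y)^{3/2}\asymp1-\alpha$ and $\xi'(0)\asymp(1-\alpha)^{2/3}$. Hence $\mathsf{ALG}(\xi)\ge\sqrt{\xi'(0)}\asymp(1-\alpha)^{1/3}$. The myopic policy obtains a vanishing fraction of the long-run optimum.

**Remark 3 (Scope).** The results are average-case and asymptotic in $N$. Actions are continuous, transitions are deterministic, and different steps have independent weights. For $\alpha>0$, the $1/H$ term makes the guarantee a long-horizon one. We have not optimized the exponents of $T$ and $H$ or the width requirement. Our $D$ is the depth of the system, so the threshold does not contradict experiments in which a deeper learner helps on a fixed task.

## 6 Conclusion

Decentralized agents can learn the long-run team optimum of a typical deep ReLU system from order $N^2$ episodes. This holds at every memory strength exactly when each transition has at most eight layers. Intermediate memory for $D\ge9$, weights shared across time, and stochastic transitions remain open.

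# Appendix

## A Comparison of Guarantees

| Work | Structure | Guarantee |
|---|---|---|
| Zhang et al. (2018); Hairi et al. (2022) | Linear critic | Stationarity |
| Chen et al. (2022) | Linear critic | Global, up to approximation errors |
| Zhang et al. (2025); arXiv:2612.33575 | Deep critic | Global, up to a floor containing $\sqrt{\epsilon_{\rm bias}}$ |
| Tkachuk et al. (2023) | Linear values, with additivity or a greedy oracle | Team optimum |
| This paper | Random deep dynamics, $D\le8$ or strong memory | Long-run team optimum |

## B Proofs of Lemmas 5.3–5.5

### B.1 Proof of Lemma 5.3

We use the layerwise argument of Daniely et al. (2016). Fix $a,a'$. Given the inputs $x,x'$ of a layer, the inner product of its outputs is an average of $m$ independent subexponential variables. Their mean is $\|x\|\|x'\|\kappa(\cos\angle(x,x'))$, which is Lipschitz in the Gram matrix when both norms are near one.

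Bernstein's inequality and induction over the $DH$ layers give error at most $N^{-3.4}/2$, except with probability $\exp(-\Omega(N^{1.2}))$. Take a union bound over pairs in an $N^{-4}$-net of normalized action sequences, whose logarithmic size is $\mathcal O(HN\log N)$. The operator norm bounds hold with probability $1-e^{-\Omega(m)}$. They make the states Lipschitz with a constant independent of $N$, so the estimate extends from the net. ∎

### B.2 Gaussian Facts

The *ideal model* replaces the $\bar r_h$ by independent centered Gaussian fields with covariances $\rho_h/N$.

**Fact B.1.** Let $f$ be a centered Gaussian field on a product of unit spheres in $\mathbb R^N$, with covariance $R(q_1,\dots,q_H)/N$. If $R$ has nonnegative Taylor coefficients, then
$$
\mathbb E\max f\le\sum_j\sqrt{\partial_jR(1,\dots,1)}. \tag{3}
$$

Indeed, $1-uv\le(1-u)+(1-v)$ on $[-1,1]^2$ gives $R(\mathbf 1)-R(q)\le\sum_j\partial_jR(\mathbf 1)(1-q_j)$. The Sudakov–Fernique inequality then compares $f$ with a linear field.

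**Fact B.2.** The expected maxima of $J$ and of each $\bar r_h$ change by $o(1)$ on passing to the ideal model. Also $\mathbb E\max_a\bar r_h^2\le K+o(1)$.

In both models the increments have standard deviation $\mathcal O_H(\|\hat a-\hat a'\|/\sqrt N)$. By Dudley's bound, restricting to a $1/N$-net costs $o(1)$. If the mean squared increments of two centered Gaussian vectors of length $L$ differ by at most $\delta$, their expected maxima differ by at most $\sqrt{\delta\log L}$ (Chatterjee, 2005). Here $\delta=\mathcal O(N^{-4.4})$. The last assertion follows from (3), from $\partial_j\rho_h(\mathbf 1)=(1-\alpha)\alpha^{h-j}$ for $j\le h$, and from Gaussian concentration.

**Fact B.3.** Suppose a procedure adaptively selects and observes coordinates of a centered Gaussian family. The density of the transcript is the product of the selection kernels and the Gaussian density of the observations, computed as if the realized selections had been fixed. The likelihood ratio between two such families is therefore a ratio of Gaussian densities.

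This follows by multiplying the successive conditional densities.

**Fact B.4.** A centered Gaussian field on the unit sphere of $\mathbb R^n$ with covariance $\xi(\langle x,x'\rangle)/n$ has expected maximum $\mathsf{OPT}(\xi)+o(1)$ as $n\to\infty$.

For polynomial kernels this is Theorem 1 of Chen and Sen (2017), where our $\omega$ is their $L-\int_0^q\alpha(s)\,ds$. The linear term acts as an external field of squared strength $\xi'(0)$, and the constant term does not affect the expectation.

For $\xi=\sum c_pq^p$, truncate at degree $P$ and put $\delta_P=\sum_{p>P}pc_p\to0$. By (3), the expected maximum changes by at most $\sqrt{\delta_P}$. The functional changes by at most $\omega(0)\delta_P/2$, and only functions with $\omega(0)\le2/\xi'(0)$ matter in either infimum.

### B.3 Proof of Lemma 5.4

Let $\bar q$ and $\bar\rho$ be the averages of $q_h$ and $\rho_h$ over $h\in[H]$. Since $k$ is convex and nondecreasing and $\rho_0\ge\rho_H$,
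$$
\bar\rho\ge k\Big(\frac\alpha H\sum_h\rho_{h-1}+(1-\alpha)\bar q\Big)\ge k\big(\alpha\bar\rho+(1-\alpha)\bar q\big).
$$
Iterating the monotone contraction gives $\bar\rho\ge\xi(\bar q)$.

In the ideal model, $J$ has covariance $\bar\rho/(NH)$. Embed action sequences in the unit sphere of $\mathbb R^{NH}$ as $(\hat a_1,\dots,\hat a_H)/\sqrt H$. The field of Fact B.4 on that sphere has covariance $\xi(\bar q)/(NH)$ and the same variance as $J$. Its increments are therefore larger. The Sudakov–Fernique inequality and Facts B.2 and B.4 complete the proof. ∎

### B.4 Proof of Lemma 5.5

For nonincreasing $\omega$, integration by parts and $Y\le\xi'$ give
$$
\mathcal P(\omega)\ge\frac12\int_0^1\Big(Y'\omega+\frac1\omega\Big)=\mathsf{ALG}(\xi)+\frac12\int_0^1\frac{(\omega\sqrt{Y'}-1)^2}{\omega}.
$$
Let $\omega_*=(Y')^{-1/2}$. It is constant on $[0,q_*]$, so the inequality is an equality for $\omega_*+\delta$. Hence
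$$
\mathcal P(\omega_*+\delta)\le\mathsf{ALG}(\xi)+\delta/2. \tag{4}
$$
The stated concavity is equivalent to concavity of $\omega_*$. If it holds, (4) gives $\mathsf{OPT}=\mathsf{ALG}$. Conversely, suppose the two values agree. A minimizing sequence is uniformly bounded, so the first display forces it to converge to $\omega_*$ in $L^2$. Thus $\omega_*$ is concave. ∎

## C Proof of Lemma 5.6

Since $((f')^{-1/2})''=-\frac12(f')^{-1/2}\mathsf Sf$, we must determine the sign of $\mathsf S(\xi')$ on $[q_*,1)$.

**Step 1: A formula for $\mathsf S(k')$.** Write $y_j=\kappa^{\circ j}(y)=\cos\theta_j$, and set
$$
u_j=\pi-\theta_j,\qquad x_j=u_j\cot\theta_j,\qquad X_j=x_j-\tfrac32,\qquad w_j=\frac1{u_j\sin\theta_j}\prod_{i<j}\frac{u_i}\pi .
$$
Let $A_j=\sum_{i<j}w_i$ and $A=A_D=k''/k'$. Differentiation in $y$ gives
$$
u_j'=w_ju_j,\qquad x_j'=w_j(x_j+x_j^2+u_j^2),\qquad w_j'=w_j\big(A_j+w_j(x_j-1)\big).
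$$
Put $R=\sum_{j<D}w_j^2X_j$. Then $A'=A^2/2+R$ and
$$
R'=\sum_{j<D}\Big[w_j^3\big(3X_j^2+5X_j+\tfrac{15}4+u_j^2\big)+2w_j^2X_jA_j\Big].
$$
With $b=k'''/k''=\frac32A+R/A$, we obtain
$$
A\,\mathsf S(k')=A\big(b'-\tfrac12b^2\big)=R'-\tfrac38A^3-\tfrac12AR-\tfrac32R^2/A. \tag{5}
$$
Let $p_j=w_j/A$, $\Pi_j=A_j/A$ and $C_j=\frac32X_j^2+5X_j+\frac{15}4+u_j^2$. Cauchy–Schwarz gives $(\sum p_j^2X_j)^2\le\sum p_j^3X_j^2$. Therefore
$$
\frac{\mathsf S(k')}{A^2}+\frac38\ \ge\ \sum_{j<D}\Big[C_jp_j^3+X_j\big(2\Pi_j-\tfrac12\big)p_j^2\Big]. \tag{6}
$$

The only numerical input to the proof is the following pair of orbits, accurate to one unit in the last place.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $y_j$ | **.5000** | .6090 | .6839 | .7381 | .7789 | .8105 | .8355 | .8557 | .8722 |
| $u_j$ | 2.0944 | 2.2256 | 2.3239 | 2.4011 | 2.4637 | 2.5157 | 2.5598 | 2.5976 | 2.6306 |
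| $X_j$ | −.2908 | .2088 | .6784 | 1.1270 | 1.5598 | 1.9805 | 2.3915 | 2.7947 | 3.1914 |
| $w_j$ | .55133 | .37766 | .27856 | .21566 | .17281 | .14209 | .11920 | .10163 | .08781 |
| $y_j$ | **.5500** | .6428 | .7081 | .7561 | .7927 | .8214 | .8442 | .8628 | |
| $u_j$ | 2.1532 | 2.2689 | 2.3576 | 2.4282 | 2.4861 | 2.5346 | 2.5759 | 2.6116 | |
| $X_j$ | −.0820 | .4039 | .8641 | 1.3057 | 1.7332 | 2.1497 | 2.5573 | 2.9577 | |
| $w_j$ | .55610 | .39432 | .29734 | .23377 | .18946 | .15715 | .13277 | .11385 | |

In particular, $A_8(1/2)<1.96$ and $A_9(1/2)>2.04$.

**Step 2: Monotonicity on $[1/2,1)$.** Here $u_j$ and $x_j>1$ increase with both $y$ and $j$. The function $(\pi-\theta)\sin\theta$ increases on $[0,\pi/3]$, and $\theta\cot\theta\le1$. These facts give
$$
\frac{w_{j+1}}{w_j}\ge\frac{u_j}\pi\ge\frac{x_j}{x_j+1}.
$$
Consequently
$$
\Big(\log\frac{w_{j+1}}{w_j}\Big)'=w_{j+1}(x_{j+1}-1)-w_j(x_j-2)\ge\frac{2w_j}{x_j+1}>0 .
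$$
These ratios tend to one as $y\to1$. Hence each $\Pi_j$ decreases in $y$ to $j/D$.

**Step 3: $\mathsf S(k')>0$ on $[1/2,1)$ for $D\le8$.** Pad $p$ with zeros to length eight. Let $y\in[y_-,y_+]$, and let $\bar p,\bar\Pi$ be the depth-eight weights at $y_+$, with $\bar p_j=1/8$ if $y_+=1$. Step 2 gives $\Pi_j\ge\bar\Pi_j\ge j/8$.

Since $X_j>-1/3$, the derivative of the $j$-th summand of (6) in $X_j$ is at least $p_j^2(4p_j+2\Pi_j-\frac12)\ge0$. We may therefore evaluate $X_j$ and $C_j$ at $y_-$. We may also replace $\Pi_j$ by $\bar\Pi_j$, because $\Pi_0=0$ and $X_j>0$ for $j\ge1$. Put $E_j=X_j(y_-)(2\bar\Pi_j-\frac12)$.

For any nonincreasing sequence $\lambda_j$, summation by parts gives $\sum\lambda_jp_j\ge\sum\lambda_j\bar p_j$. The right side of (6) is thus at least
$$
\sum_{j=0}^7\Big[\lambda_j\bar p_j+\min_{p\ge0}\big(C_j(y_-)p^3+E_jp^2-\lambda_jp\big)\Big]. \tag{7}
$$
For $\lambda_j>0$, the minimum is attained at $p=\big(\sqrt{E_j^2+3C_j\lambda_j}-E_j\big)/(3C_j)$. The orbit of $\kappa(1/2)$ is the first orbit shifted by one, with a common rescaling of $w$. Substitution gives the following bounds.

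| $[y_-,y_+]$ | $\lambda_0,\dots,\lambda_7$ | Lower bound on (7) |
|---|---|---|
| $[.5,\ .55]$ | 1.55, 1.07, .90, .83, .80, .78, .77, .75 | .378 |
| $[.55,\ \kappa(.5)]$ | 1.55, 1.16, 1.01, .95, .92, .90, .89, .88 | .404 |
| $[\kappa(.5),\ 1]$ | all equal to 1.15 | .398 |

Each bound exceeds $3/8$.

**Step 4: Failure for $D\ge9$ and $\alpha=0$.** Since $A(1/2)>2$, we have $q_*<1/2$. By (5), it suffices to show that $Z_D=R'-\frac38A^3-\frac12AR$ is negative at $y=1/2$. For $D=9$, the table gives $A>2.046$, $R>0.220$ and $R'<3.402$. Hence $Z_9<-0.03$.

By convexity of $\kappa$, the ratio $(\kappa^{\circ j})'(1/2)/(1-y_j)$ is nonincreasing in $j$. It is below $0.89$ at $j=8$. The product $w_jx_j$ equals this ratio times $y_j/(1+y_j)$, so $w_jx_j\le1/2$ for $j\ge9$. For these $j$ we also have $x_j>4$, which gives
$$
3X_j^2+5X_j+\tfrac{15}4+u_j^2=3x_j^2-4x_j+3+u_j^2\le3x_j^2 .
$$
The product $AR$ increases with $D$ from $D=9$ on. Thus
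$$
Z_{D+1}-Z_D\le w_D\big(\tfrac34+A_D-\tfrac98A_D^2\big)<0\qquad(D\ge9).
$$

**Step 5: Adding memory.** By (1), $\xi'(q(y))$ is a Möbius transform of $k'(y)$, so the two have the same Schwarzian. The chain rule $\mathsf S(f\circ g)=(\mathsf Sf\circ g)\,g'^2+\mathsf Sg$ now gives (2). It therefore suffices that $\mathsf S(k')\ge0$ for $y\ge y(q_*)$.

For $D=1$, we have $\mathsf S(k')=(2+y^2)/(2(1-y^2)^2)>0$ everywhere.

For $2\le D\le8$, we claim that $y(q_*)\ge1/2$. This is clear if $y(0)\ge1/2$. Otherwise take $q$ with $y(q)=1/2$. There $k>0.68$ and $k'<0.48$, so (1) yields
$$
\frac{q\xi''(q)}{\xi'(q)}=\frac{\frac12-\alpha k}{(1-\alpha k')^2}\,A\le\frac A2<1 .
$$
Hence $q<q_*$, and Step 3 applies.

Finally, fix any $D$. As $y\to1$, we have $p_j\to1/D$ and $X_j\to\infty$, so (6) makes $\mathsf S(k')$ positive near one. The point $y(0)$ solves $y=\alpha k(y)$. It tends to one as $\alpha\to1$, because $k(y)>y$ for $y<1$. This gives $\alpha_D^+$. ∎

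## D Proof of Theorem 5.7

Put $F=HJ$. By Lemma 5.4, symmetry and Gaussian concentration, $\mathbb E(\max|J|-1)_+=o(1)$. After enlarging $K$, we may therefore assume that $T$ exceeds a constant.

**Step 1: The schedule.** When all action overlaps equal $q\in[0,1]$, induction gives $\rho_h\ge\xi(q)$. With $y$ as in (1), the chain rule yields
$$
1\ge\beta_h(q)\ge(1-\alpha)\sum_{n=0}^{H-h}\alpha^nk'(y)^{n+1}\ge(1-\alpha^{H-h+1})\,\xi'(q).
$$
Also, $\beta_h$ is strictly increasing. Since $Y\le\xi'$, we get $B_{t,h}-G_{t,h}^2\ge\beta_h(\tau_t)/T$. Thus
$$
B_{t,h}\ge1/(KT),\qquad 0\le\eta_{t,h}\le1-1/T. \tag{8}
$$

Let $I_t=\int_{\tau_{t-1}}^{\tau_t}\sqrt{Y'}$. The bound $Y'\le K(1-q)^{-1/2}$ gives $I_t\le K\sqrt{\sigma_{t-1}}/T$. Moreover, $1-\sqrt{\Delta_t/\Delta_{t-1}}\le2/(T\sigma_{t-1})$. By Cauchy–Schwarz,
$$
\sum_{t=1}^{T-1}\sqrt{\Delta_t\big(Y(\tau_t)-Y(\tau_{t-1})\big)}\ge\sum_{t=1}^{T-1}\sqrt{\frac{\Delta_t}{\Delta_{t-1}}}\,I_t\ge\mathsf{ALG}(\xi)-\frac KT .
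$$
Summing over $h$, and using $\sqrt{1-u}\ge1-u$ and $\mathsf{ALG}\le1$, we obtain
$$
\frac1H\sum_{t,h}\sqrt{\Delta_t}\,G_{t,h}\ge\mathsf{ALG}(\xi)-\frac KT-\frac\alpha{(1-\alpha)H}. \tag{9}
$$

**Step 2: A reference process.** Run the actor with $P_{t,h}d_{t,h}$ replaced by
$$
o_{t,h}=P_{t,h}\big(o_{t-1,h}+\sqrt{\delta_{t,h}}\,\chi_{t,h}\big),\qquad o_{-1,h}=0 .
$$
Here the $\chi_{t,h}\sim\mathcal N(0,I/N)$ are independent, $\delta_{0,h}=\beta_h(0)$, and $\delta_{t,h}=\beta_h(\tau_t)-\beta_h(\tau_{t-1})$ for $t\ge1$. With an independent $Z\sim\mathcal N(0,1)$, define the final return as
$$
F_T=\sum_{t,h}\sqrt{\Delta_t}\,\langle o_{t,h},e_{t+1,h}\rangle+\sqrt{V/N}\,Z,\qquad V=H-\sum_{t,h}\Delta_t\beta_h(\tau_t).
$$
The last sum is a lower Riemann sum for $\Xi(\mathbf 1)-\Xi(0)$, so $V\ge\Xi(0)>0$.

Consider the event that $|Z|\sqrt{V/N}\le T^{-4}$ and that every fresh projected Gaussian vector satisfies two conditions:

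- its squared norm is within $T^{-4}$ of one;
- its inner product with the direction of the vector to which it is added is at most $T^{-4}$ in absolute value.

For large $N$, this event fails with probability at most $\exp(-N/(KT^8))$. On it, suppressing $h$,
$$
\langle o_t,e_{t+1}\rangle=\|o_t\|\big(\sqrt{\eta_t}+\mathcal O(T^{-4})\big),\qquad 
\|o_{t+1}\|^2=(1-\eta_t)\|o_t\|^2+\delta_{t+1}+\mathcal O(T^{-4}).
$$
The numbers $B_t$ satisfy the second recursion without error. By induction and (8), $\|o_t\|^2=B_t(1+\mathcal O(T^{-2}))$. Hence the following event holds:
$$
\mathcal E=\Big\{\|o_{t,h}\|^2\ge\tfrac12B_{t,h}\ \text{ for all }t,h,\quad F_T\ge\sum_{t,h}\sqrt{\Delta_t}\,G_{t,h}-H/T\Big\}.
$$

**Step 3: Exact gradients.** The true policy gradient is
$$
g_{t,h}=\frac{\sqrt N}{\sigma_t}\,\mathbb E_z\big[F(\mu_t+\sigma_tz/\sqrt N)\,z_h\big].
$$
The *exact process* uses $d_{t,h}=g_{t,h}$. Set $o_{t,h}=P_{t,h}g_{t,h}$ and $F_T=F(\mu_T)$, and let $O$ collect all these observations.

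Fix the orthonormal directions deterministically. Take unit vectors $u$ and $u'$ in the ranges of $P_{t,h}$ and $P_{t',h'}$, and let $q=\tau_{\min(t,t')}<1$. Let $a,a'$ be independent draws from the policies at iterations $t,t'$. Regularity gives
$$
N\,\mathrm{Cov}\big(\langle g_{t,h},u\rangle,\langle g_{t',h'},u'\rangle\big)=\frac N{\sigma_t\sigma_{t'}}\,\mathbb E\big[\Xi\cdot\langle z_h,u\rangle\langle z'_{h'},u'\rangle\big]+o(1),
$$
where $\Xi$ is evaluated at the overlaps of $a$ and $a'$.

Outside an exponentially unlikely event, all action norms are near one and all overlaps are near $q$. The kernel is smooth there, so we may insert a smooth cutoff and integrate by parts. Uniformly over the directions, the right side converges to
$$
\mathbb 1\{h=h'\}\,\beta_h(q)\langle u,u'\rangle+\partial_h\partial_{h'}\Xi(q\mathbf 1)\,\langle\mu_{t',h},u\rangle\langle\mu_{t,h'},u'\rangle .
$$
The second term vanishes, since $u\perp\mu_{t',h}$ if $t'\le t$, and $u'\perp\mu_{t,h'}$ if $t\le t'$. In the same way,
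$$
N\,\mathrm{Cov}\big(F_T,\langle g_{t,h},u\rangle\big)=\beta_h(\tau_t)\langle\mu_{T,h},u\rangle+o(1),\qquad N\,\mathrm{Var}\,F_T=H+o(1).
$$

These limits are exactly $N$ times the covariances of the reference process with the same fixed directions. The limiting matrix has eigenvalues bounded away from zero uniformly in $N$, because $\delta_{t,h}>0$ and $V>0$. The number of blocks is fixed, so the convergence holds in operator norm.

By Fact B.3, the likelihood ratio $\mathcal L$ of the two adaptive processes satisfies $|\log\mathcal L|\le o(N)(1+\|O\|^2)$. In the reference process, $\|O\|^2=\mathcal O_{T,H}(\sum\|\chi_{t,h}\|^2+Z^2/N)$. Hence $\mathbb E_{\rm ref}\mathcal L^2=e^{o(N)}$, and Cauchy–Schwarz gives
$$
\mathbb P_{\rm exact}(\mathcal E^c)\le\exp\big(-N/(KT^8)\big). \tag{10}
$$

**Step 4: Sampled gradients.** Define $o_{t,h}$, $F_T$ and $\mathcal E$ along Algorithm 1 as in Step 3. Given the weights and the past, $d_{t,h}$ is unbiased for $g_{t,h}$. Fact B.2 and $\sigma_t\ge1/T$ give
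$$
\mathbb E\|d_{t,h}-g_{t,h}\|^2\le KN^2H^2T^2/M .
$$
For the analysis, let the algorithm use the exact gradient whenever $\|o_{t,h}\|^2<B_{t,h}/2$. This leaves $\mathbb P(\mathcal E)$ unchanged.

Given the gradient estimate, $v_{t,h}$ is Gaussian with covariance $(1-\eta_{t,h})P_{t,h}/N$, as in the exact process. The two means differ by at most $2\|d_{t,h}-g_{t,h}\|/\|o_{t,h}\|$. Consider the joint law of the reward weights and all the $v_{t,h}$. By (8), the chain rule and convexity, its relative entropy with respect to the exact process satisfies
$$
\mathrm{KL}\le KNT^2\sum_{t,h}\mathbb E\|d_{t,h}-g_{t,h}\|^2\le KNT^{-9}.
$$
The entropy inequality and (10) now give
$$
\mathbb P(\mathcal E^c)\le\frac{\mathrm{KL}+\log2}{\log\big(1/\mathbb P_{\rm exact}(\mathcal E^c)\big)}\le\frac KT+o(1).
$$
The event $\mathcal E^c$ therefore costs at most $K/T+o(1)$ in expected reward. Together with (9), this proves the first assertion. Lemmas 5.4–5.6 give the second. ∎

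## E Proof of Theorem 5.9

We include the randomness of the output policy in the algorithm, so that its output is an action sequence.

**Step 1: Gaussian regression and part 1.** Suppose a standard Gaussian vector $g$ is observed through $N^{-1/2}\langle g,\phi_t\rangle+\varepsilon_t$, where the $\phi_t$ are chosen adaptively and $\|\phi_t\|\le1$. Its posterior covariance and mean satisfy
$$
\Sigma_t=\Sigma_{t-1}-v_tv_t^\top,\qquad \hat g_t=\hat g_{t-1}+w_tv_t,\qquad v_t=\frac{\Sigma_{t-1}\phi_t}{\sqrt{N+\phi_t^\top\Sigma_{t-1}\phi_t}} .
$$
Here $w_t$ is standard Gaussian given the past, and $v_t$ is predictable. In particular,
$$
\|v_t\|^2\le1/N,\qquad \sum_tv_tv_t^\top\preceq I. \tag{11}
$$
Apply this to $g=b_h$, whose features are states of norm $1+o(1)$. We get $\mathbb E\|\hat g_n\|^2\le(1+o(1))n/N$. Part 1 follows by Cauchy–Schwarz.

**Step 2: Reduction to one polynomial field.** We may take $n=\lfloor N^{2+c}\rfloor$ with $c>0$. Append $N$ episodes that play the output. For fixed actions, the observation covariances in the true and ideal models both dominate $I$. They differ by $\mathcal O_H(nN^{-4.4})$ in operator norm. By Facts B.2 and B.3, the two transcripts have relative entropy $\mathcal O_H(n^2N^{-4.4})=o(1)$. The average reward in the appended episodes has mean $\mathbb E\hat J$ and bounded second moment in both models. We may therefore work in the ideal model.

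Write $k=\sum c_pq^p$ and $\tilde k(q)=\sum_{p\le P}c_p(1-\alpha)^pq^p$. Both $\rho_h-\tilde k(q_h)$ and $k-\tilde k$ have nonnegative coefficients. Thus $\bar r_h$ is the sum of a field in $\hat a_h$ with kernel $\tilde k$ and an independent remainder. By (3), the expected maximum of the remainder is at most
$$
\varepsilon=\frac{\sqrt\alpha}{1-\sqrt\alpha}+\sqrt{1-\tilde k'(1)} .
$$
This tends to zero as $\alpha\to0$ and $P\to\infty$. Fact B.4 and (3) also give $\mathbb EJ^*\ge\mathsf{OPT}(k)-\varepsilon-o(1)$.

Reveal the remainders to the algorithm. For a given $h$, treat the fields of the other steps as internal randomness. What remains is
$$
f(x)=N^{-1/2}\langle g,\phi(x)\rangle,\qquad \phi(x)=\bigoplus_{p\le P}\sqrt{c_p(1-\alpha)^p}\,x^{\otimes p}.
$$
Steps 3–6 show that any unit vector $\hat x$ chosen after $n$ noisy evaluations satisfies
$$
\mathbb Ef(\hat x)\le\mathsf{ALG}(k)+o(1). \tag{12}
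$$
It follows that $\mathbb E[J^*-\hat J]\ge\mathsf{OPT}(k)-\mathsf{ALG}(k)-2\varepsilon-o(1)$. Lemmas 5.5 and 5.6 then prove part 2. In Steps 3–6, $K$ may also depend on $P$ and on the function $\omega$ chosen below.

**Step 3: Side information.** Fix $c'\in(c,1/5)$. Split the evaluations into $L=\lceil N^{c'}\rceil$ consecutive blocks of nearly equal size. Let $\mathcal F_l$ contain the internal randomness and the first $l$ blocks.

We use the Gaussian pinning device of Eldan (2020) and El Alaoui and Montanari (2022). Let $S=N^{4/5}$ and draw $s$ uniformly from $[0,S]$. Put $Z=(s,\,s\hat x+\sqrt s\,z)$, where $z$ is an independent standard Gaussian vector. The Gaussian channel identity states that the derivative in $s$ of the expected trace of the conditional covariance is minus its expected squared Frobenius norm. With $\mathcal G_l=\sigma(\mathcal F_l,Z)$, it gives
$$
\mathbb E\|\mathrm{Cov}(\hat x\mid\mathcal G_l)\|_F^2\le1/S .
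$$
Let $\tilde{\mathbb P}$ be the law under which $Z$ and the transcript are independent, with the same marginals. The capacity bound for the Gaussian channel gives $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\le S/2$. Hence, for any random variable $\Psi$,
$$
\mathbb E\Psi\le S/2+\log\tilde{\mathbb E}e^\Psi. \tag{13}
$$

Put $\nu_l=\mathbb E[\hat x\mid\mathcal G_l]$ and $\Delta\nu_l=\nu_l-\nu_{l-1}$, so that $\nu_L=\hat x$. For a $\mathcal G_l$-measurable polynomial $\psi(x)=\sum_{p\le P}\langle\psi_p,x^{\otimes p}\rangle$, write $\|\psi\|^2=\sum\|\psi_p\|_F^2$. Then
$$
\mathbb E\max_{j\ge l}|\psi(\nu_j)-\psi(\nu_l)|\le KN^{-1/5}\big(\mathbb E\|\psi\|^2\big)^{1/2}. \tag{14}
$$
To see this, telescope $\nu_j^{\otimes p}-\nu_l^{\otimes p}$ one factor at a time. Each resulting term is bounded by the norm of $\psi_p$ contracted with $\nu_j-\nu_l$ in one slot. This contraction is a martingale in $j$. Its conditional second moment is at most $\|\psi_p\|_F^2\|\mathrm{Cov}(\hat x\mid\mathcal G_l)\|_{\rm op}$, so Doob's inequality gives (14). Since $LN^{-1/5}\to0$, the sum of $L$ such errors with bounded norms is $o(1)$.

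**Step 4: Linearization.** Let $f_l$ be the increment of the posterior mean of $f$ over block $l$, so that $\mathbb Ef(\hat x)=\sum_l\mathbb Ef_l(\hat x)$. Put $\delta^2=\lceil n/L\rceil/N^2\asymp N^{c-c'}$. By (11) and Burkholder's inequality, $\mathbb E\|f_l\|^r\le K_r\delta^r$ for every fixed $r\ge2$.

By (14), we may replace $f_l(\hat x)$ by $f_l(\nu_l)$. Expand this at $\nu_{l-1}$. Since $\mathbb E\sum\|\Delta\nu_l\|^2\le1$, the total expected remainder is at most
$$
K\,\mathbb E\sum_l\|f_l\|\|\Delta\nu_l\|^2\le K\sqrt\delta+K\sum_l\mathbb E\big[\|f_l\|\,\mathbb 1\{\|f_l\|>\sqrt\delta\}\big]=o(1).
$$
Under $\tilde{\mathbb P}$, the sum $\sum_lf_l(\nu_{l-1})$ is a martingale transform of the $w_t$. By (11), its total conditional variance is at most $L/N$. Then (13) bounds its $\mathbb P$-expectation by $\sqrt{SL/N}=o(1)$. With $U_l=\nabla f_l(\nu_{l-1})$, we conclude that
$$
\mathbb Ef(\hat x)\le\mathbb E\sum_l\langle U_l,\Delta\nu_l\rangle+o(1). \tag{15}
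$$

**Step 5: A bound on the accumulated gradient variance.** Define
$$
Q_l=\sum_{t\in\text{block }l}v_tv_t^\top,\qquad X(x)=N^{-1/2}\nabla\phi(x),\qquad V_l(x)=\mathrm{tr}\big(X(x)^\top Q_lX(x)\big).
$$
On the unit ball, the operator norm of $X$ and its Lipschitz constant are at most $K/\sqrt N$. Since $\mathrm{tr}\,Q_l\le N\delta^2$, the function $\sqrt{V_l}$ is bounded by $K\delta$ and is $K\delta$-Lipschitz. By (11),
$$
\sum_{l\le j}V_l(\nu_j)\le\|X(\nu_j)\|_F^2\le k'(\|\nu_j\|^2)+K/N .
$$
Convexity in $X$ gives
$$
V_l(\nu_j)\ge V_l(\nu_l)+2\big(\psi_l(\nu_j)-\psi_l(\nu_l)\big),\qquad \psi_l(x)=\langle Q_lX(\nu_l),X(x)\rangle_F .
$$
The polynomial $\psi_l$ is $\mathcal G_l$-measurable. It satisfies $\|\psi_l\|\le K$, because a partial trace over $\mathbb R^N$ increases the Frobenius norm by at most $\sqrt N$. So (14) controls these errors.

Let $r_j=\|\nu_0\|^2+\sum_{l\le j}\|\Delta\nu_l\|^2$. Applying (14) to $\langle\nu_{l-1},\cdot\rangle$ shows that $\mathbb E\max_j|r_j-\|\nu_j\|^2|=o(1)$. The function $k'$ is uniformly continuous, and $V_{j+1}\le K\delta^2$. Hence there is a random $e\ge0$ with $\mathbb Ee=o(1)$ such that
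$$
\sum_{l\le j+1}V_l(\nu_l)\le k'(\min\{r_j,1\})+e\qquad(0\le j<L). \tag{16}
$$

**Step 6: Proof of (12).** Fix a positive nonincreasing $\omega$ on $[0,1]$, extend it constantly beyond one, and put $\omega_l=\omega(r_{l-1})$. Summation by parts in (16) gives
$$
\mathbb E\sum_l\omega_lV_l(\nu_l)\le k'(0)\omega(0)+\int_0^1k''\omega+o(1). \tag{17}
$$
The same bound holds with $V_l(\nu_{l-1})$, since $V_l(\nu_{l-1})\le(1+\delta)V_l(\nu_l)+K\delta\|\Delta\nu_l\|^2$.

Under $\tilde{\mathbb P}$, the vector $U_l$ is a sum of conditionally Gaussian increments with total covariance $\Gamma_l=X(\nu_{l-1})^\top Q_lX(\nu_{l-1})\preceq(K/N)I$. Thus $\exp(\langle\theta,U_l\rangle-\frac12\theta^\top\Gamma_l\theta)$ has conditional mean one given $\mathcal G_{l-1}$. Integrating over $\theta\sim\mathcal N(0,\lambda\omega_lI)$ yields
$$
\tilde{\mathbb E}\Big[\exp\Big(\frac{\lambda\omega_l\|U_l\|^2}{2(1+K\lambda/N)}-\frac{\lambda\omega_l}2V_l(\nu_{l-1})\Big)\,\Big|\,\mathcal G_{l-1}\Big]\le1 .
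$$
Multiply over $l$ and apply (13) with $\lambda=\sqrt{SN}$. This bounds $\mathbb E\sum\omega_l\|U_l\|^2$ by the right side of (17).

Monotonicity of $\omega$ also gives $\mathbb E\sum\|\Delta\nu_l\|^2/\omega_l\le\int_0^1\omega^{-1}+o(1)$. Now use $2\langle U_l,\Delta\nu_l\rangle\le\omega_l\|U_l\|^2+\|\Delta\nu_l\|^2/\omega_l$ in (15). We obtain $\mathbb Ef(\hat x)\le\mathcal P(\omega)+o(1)$, with $\mathcal P$ formed from $k$. Inequality (4) proves (12).

**Step 7: Large depth and part 3.** For $\alpha=0$, let $P\to\infty$ in Step 2. It remains to bound $\mathsf{ALG}(k)/\mathsf{OPT}(k)$. All constants in this step are absolute.

For $z\in(0,1]$, put $z_+=1-\kappa(1-z)=z-\frac{2\sqrt2}{3\pi}z^{3/2}+\mathcal O(z^{5/2})$. Then
$$
z_+^{-1/2}-z^{-1/2}\asymp1,\qquad \kappa'(1-z)=(z_+/z)^{3/2}e^{\mathcal O(z)} .
$$
The iterates of $z$ therefore have a uniformly bounded sum. Multiplying along the orbit gives
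$$
k'(1-z)\asymp(1+D\sqrt z)^{-3}.
$$
Cauchy–Schwarz on dyadic intervals and $Y\le k'$ yield
$$
\mathsf{ALG}(k)\le\sum_{j\ge1}\sqrt{2^{-j}k'(1-2^{-j})}\lesssim1/D .
$$

For a positive concave nonincreasing $\omega$, let $w=\omega(1-D^{-2})$. Then $k'(0)\omega(0)+\int k''\omega\ge w\,k'(1-D^{-2})\gtrsim w$. Concavity gives $\omega(1-z)\le wD^2z$ for $z\ge D^{-2}$, so $\int\omega^{-1}\ge2\log D/(wD^2)$. Hence $\mathsf{OPT}(k)\gtrsim\sqrt{\log D}/D$, which proves part 3. ∎
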